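# When Two-Point Resolution Determines the Resolution of a Random Scene

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolution limits are usually derived for two sources and then applied to scenes containing many. We study when this is justified. The scene is a Poisson set of point sources in $\mathbb R^k$ with mean number $\bar n$ and density $\rho$ per Rayleigh cell. Its amplitudes have independent uniform phases and comparable moduli, and one band-limited snapshot is observed under bounded noise.

For $k\ge2$ and $\rho$ below a constant depending on $k$, the two-point theory is correct up to constant factors in scenes of any size. For both source-number detection and location estimation, the failure probability has the order of $\bar n$ times that of a random pair, capped at one.

For $k=1$, the two-point theory predicts the wrong detection exponent at every positive density. The required amplitude-to-noise ratio is $\bar n^{\alpha(\rho)+o(1)}$ rather than $\bar n^{1+o(1)}$, where $\alpha$ is explicit and increases from $3/2$ to infinity on $0<\rho<2/3$. For location estimation the exponent is $\max\{2,\alpha(\rho)\}$. Pairs therefore give the correct location exponent exactly up to a density of about $0.1416$ sources per Rayleigh length.

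## I. Introduction

The resolving power of an instrument is traditionally described by what it does with two point sources. He, Liu and Wang [1] recently showed that the answer depends strongly on the relative phase. Two in-phase sources at distance $d$ can be counted up to a noise level of order $d^2$ and located up to order $d^3$. If the relative phase stays away from $0$ and $\pi$, these orders improve to $d$ and $d^2$.

They motivate the two-point model as the basic unit of multitarget problems in radar and imaging. Whether it really plays this role is not obvious. A large scene contains very close pairs, but it also contains crowded groups of unbounded size. Since phase makes pairs easier to resolve, it may move the main difficulty to these groups. This paper compares the two effects for scenes with random positions and random phases.

### A. Related Work

Liu and Zhang [2] and Liu and Ammari [3] bounded the computational resolution limits of a cluster of $n$ sources. The worst-case exponents are $2n-2$ for counting and $2n-1$ for locating. Batenkov, Goldman and Yomdin [4] obtained the corresponding minimax errors. Separated sources and separated clumps are treated in [5], [6], and the role of cluster geometry in several dimensions in [7]. A growing Poisson scene has neither a fixed minimum separation nor bounded clusters.

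The effect of phase on the Cramér–Rao bound was studied by Yau and Bresler [8]. The ratio of two sources to three samples appears in the identifiability theory of Wax and Ziskind [9]. Apart from [1], the closest work is that of Wen, Lu, Jiang and Chui [10]. They determine the Bayes localization risk of one cluster with uniform phases, a fixed number $n$ of sources and comparable gaps, and find that $2n$ is replaced by about $3n/2$. The same factor $3/2$ appears below, where the number of sources grows and the gaps are unrestricted.

For the linear problem with known positions, Tucci and Whiting [11] studied random Vandermonde matrices, and Shah and Urschel [12] found exact exponential conditioning rates for square Fourier submatrices.

Our proofs borrow several classical ideas: matrix pencils with Gershgorin's argument, Beurling–Malliavin multipliers [13], fractional moments of random resolvents [14], Clark's orthogonal sampling sets [15], Blaschke–Potapov products, a recursion of Derrida–Retaux type [16], and the harmonic majorants behind sharp inequalities for conjugate functions [17].

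### B. Our Contributions

All results concern the random-phase model of Section II.

- **Pairs determine the resolution in dimension $k\ge2$.** At any sufficiently small fixed density, we find the failure probability of both tasks up to constants, uniformly in the noise level and the size of the scene.
- **Exact exponents in dimension one.** At every density, we find the power of $\bar n$ that each task requires. For counting, it is always larger than pairs predict.
- **A transition in location estimation.** In dimension one, pairs give the correct exponent up to an explicit density $\rho_*$. Above $\rho_*$, groups of order $\log\bar n$ sources are harder to resolve than any pair.

Section II gives the model, and Section III the two-point benchmark. Sections IV and V state the main theorems, and Section VI concludes. All proofs are in the Appendices.

## II. Model Setting and Noise Tolerances

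### A. Model Setting

For $\mu=\sum_{j=1}^n a_j\delta_{y_j}$ with $y_j\in\mathbb R^k$, we observe
$$\mathbf Y(\omega)=\mathscr F[\mu](\omega)+\mathbf W(\omega)=\sum_j a_je^{iy_j\cdot\omega}+\mathbf W(\omega),\qquad |\omega|\le\pi,$$
where $|\mathbf W(\omega)|<\sigma$. Thus the Rayleigh length is $1$.

In a *random scene*, the $y_j$ form a Poisson process of intensity $\rho$ in $[0,T]^k$, and $\bar n=\rho T^k$. The amplitudes are $a_j=|a_j|e^{i\theta_j}$. The moduli are i.i.d. in a fixed interval $[1,\beta]$, the phases are i.i.d. uniform, and positions, moduli and phases are independent.

### B. Definitions of the Noise Tolerances

As in [1]–[3], a discrete measure $\widehat\mu$ on $\mathbb R^k$ is *$\sigma$-admissible* if $|\mathscr F[\widehat\mu]-\mathbf Y|<\sigma$ on the band. Write $\|\nu\|=\sup_{|\omega|\le\pi}|\mathscr F[\nu](\omega)|$. Then $\widehat\mu$ is admissible for some allowed noise exactly when $\|\widehat\mu-\mu\|<2\sigma$.

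**Definition II.1.** Let $d_j$ be the distance from $y_j$ to the nearest other source. Set
$$\sigma_{\rm num}(\mu)=\tfrac12\inf\{\|\widehat\mu-\mu\|:\widehat\mu\text{ has fewer than }n\text{ atoms}\}.$$
Define $\sigma_{\rm supp}(\mu)$ in the same way, using measures with at most $n$ atoms that have no atom in at least one of the disjoint open balls $B_{d_j/2}(y_j)$. Empty infima equal $\infty$.

Clearly $\sigma_{\rm supp}\le\sigma_{\rm num}$. If $\sigma\le\sigma_{\rm num}$, every sparsest admissible measure has exactly $n$ atoms. If $\sigma\le\sigma_{\rm supp}$, it has one in each ball. Above either tolerance, some noise makes an incorrect answer admissible. For $n=2$ the balls are the $d/2$-neighborhoods used in [1].

## III. Two Sources With Random Phases

For $0<\sigma\le1/2$, define the following functions.

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| $\varpi_{\rm num}(\sigma)$ | $\sigma\log(1/\sigma)$ | $\sigma^{3/2}$ | $\sigma^{(k+1)/2}$ |
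| $\varpi_{\rm supp}(\sigma)$ | $\sigma^{1/2}$ | $\sigma\log(1/\sigma)$ | $\sigma^{(k+1)/3}$ |

**Proposition III.1.** *Two sources with moduli in $[1,\beta]$, distance $r\le\sqrt k$ and relative phase $\theta\in[-\pi,\pi]$ satisfy*
$$c\,r(r+|\sin\theta|)\le\sigma_{\rm num}\le C\,r(r+|\theta|),$$
$$c\,r^2(r+|\sin\theta|)\le\sigma_{\rm supp}\le C\,r^2(r+|\theta|).$$
*The upper bounds also hold for any scene containing the pair. For two independent uniform positions in the unit cube with independent uniform phases,*
$$\mathbb P(\sigma_\bullet<\sigma)\asymp\varpi_\bullet(\sigma),\qquad \bullet\in\{{\rm num},{\rm supp}\}.$$
*The constants depend only on $k$ and $\beta$.*

This benchmark interpolates between the phase regimes of [1] and agrees with the two-source Fisher information in [10].

## IV. Scenes in Dimension $k\ge2$

### A. Theoretical Bounds

**Theorem IV.1.** *For each $k\ge2$ there is $\rho_k>0$ with the following property. If $0<\rho\le\rho_k$, there are $c,C>0$, depending only on $k,\rho,\beta$, such that for all $T\ge1$, $0<\sigma\le1/2$ and $\bullet\in\{{\rm num},{\rm supp}\}$,*
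$$1-e^{-c\,\bar n\,\varpi_\bullet(\sigma)}\ \le\ \mathbb P(\sigma_\bullet<\sigma)\ \le\ C\,\bar n\,\varpi_\bullet(\sigma).$$

### B. Comparison With the Two-Point Prediction

The lower bound comes from pairs alone. The upper bound shows that all larger groups together change the failure probability by at most a constant factor. Hence, up to factors bounded above and below in probability as $T\to\infty$,
$$\frac1{\sigma_{\rm num}}\asymp\bar n^{\frac2{k+1}},\qquad
\frac1{\sigma_{\rm supp}}\asymp\begin{cases}\bar n\log\bar n,&k=2,\\ \bar n^{\frac3{k+1}},&k\ge3.\end{cases}$$
The logarithm in the plane arises because every dyadic range of relative phases between $\sigma^{1/3}$ and $1$ contributes equally.

## V. Scenes in Dimension One

### A. Theoretical Bounds

For $0\le s<1$, let
$$\kappa(s)=\frac2\pi\int_0^\infty\frac{e^{su}}{\cosh u}\,du=\frac4\pi\sum_{l\ge0}\frac{(-1)^l}{2l+1-s}.$$
This function increases from $1$ to $\infty$. For $0<\rho<2/3$, define $s_\rho$ and $\alpha(\rho)$ by
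$$\rho\,\kappa(s_\rho)=\frac23,\qquad \alpha(\rho)=\frac3{2s_\rho}.$$
Put $\alpha(\rho)=\infty$ for $\rho\ge2/3$.

**Theorem V.1.** *Let $k=1$ and fix $\rho>0$ and $\beta\ge1$. As $T\to\infty$, in probability,*
$$\frac{\log(1/\sigma_{\rm num})}{\log\bar n}\to\alpha(\rho),\qquad
\frac{\log(1/\sigma_{\rm supp})}{\log\bar n}\to\max\{2,\alpha(\rho)\}.$$

### B. Comparison With the Two-Point Prediction

The equation $\bar n\varpi_\bullet(\sigma)=1$ predicts the exponent $1$ for counting and $2$ for locating. The first prediction is never correct, since $\alpha>3/2$. The second is correct exactly when
$$\rho\le\rho_*=\frac{2}{3\kappa(3/4)}=\frac{\pi}{24}\left(\int_0^1\frac{dx}{1+x^8}\right)^{-1}\approx0.1416 .$$

| $\rho$ (rounded) | $\to0$ | $0.142$ | $0.302$ | $0.418$ | $\ge2/3$ |
|---|---|---|---|---|---|
| Counting exponent | $3/2$ | $2$ | $3$ | $9/2$ | $\infty$ |
| Location exponent | $2$ | $2$ | $3$ | $9/2$ | $\infty$ |

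**Remark V.1.** The proof exhibits the responsible configurations. An interval of half-length $R\asymp\log\bar n$ is overcrowded, with density close to
$$\rho\left(\frac{R+\sqrt{R^2-x^2}}{|x|}\right)^{s_\rho}$$
at offset $x$ from its center. One source in it can be deleted almost invisibly by adjusting its neighbors.

## VI. Conclusion

For random scenes with uniform phases, the validity of a two-point criterion depends on the dimension. For $k\ge2$ and small positive density, it gives the failure probability up to constants. On the line, it gives the right exponent only for location estimation with $\rho\le\rho_*$.

These are statements about the information in the data, and we make no claim about efficient algorithms. We have not found the best $\rho_k$ in Theorem IV.1 or the subpolynomial factors in Theorem V.1.

## Appendix A. Preliminaries

Write $\langle x\rangle=1+|x|$ and $\|u\|_y=\sup_x\langle x-y\rangle^{2k+3}|u(x)|$. A function has *bandwidth* $\Omega$ if its Fourier transform is supported in $|\omega|\le\Omega$. Fix a real Schwartz function $\psi$ of bandwidth $1$ with $|\psi|\le\psi(0)=1$. For Schwartz $u$ of bandwidth $\pi$, Fourier inversion gives
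$$\Big|\int u\,d\nu\Big|\le C\|u\|_{L^1}\|\nu\|.\tag{1}$$
We use the Mecke formula [18]: the expectation of a sum over the points of a Poisson process is obtained by inserting an independent point and integrating it against the intensity.

**Lemma A.1.** *Let $\Omega_1+\Omega_2\le\pi$. For each $j$, let $f_j$ be a real Schwartz function of bandwidth $\Omega_1$ and $g_j$ a complex one of bandwidth $\Omega_2$, with*
$$f_j(y_l)=\operatorname{Re}\big(a_lg_j(y_l)\big)=\delta_{jl}.$$
*Put $N_j=\sum_i\langle y_i-y_j\rangle^{-k-1}$, $\Xi_j=N_j\|f_j\|_{y_j}\|g_j\|_{y_j}$ and $d_j^*=\min(1,d_j)$. Then, with $c=c(k)>0$,*
$$\sigma_{\rm num}\ge c\min_j\frac1{\Xi_j},\qquad\sigma_{\rm supp}\ge c\min_j\frac{d_j^*}{\Xi_j}.$$

*Proof.* Let $\widehat\mu=\sum_p\widehat a_p\delta_{\widehat y_p}$ and $\nu=\widehat\mu-\mu$, with $\|\nu\|<2\sigma$. Put $F_j=\|f_j\|_{y_j}$ and
$$E^0_{ij}=\frac{F_j}{F_i}\operatorname{Re}\int f_ig_j\,d\nu,\qquad E^m_{ij}=\frac{F_j}{F_i}\operatorname{Re}\int(x-y_j)_mf_ig_j\,d\nu\quad(1\le m\le k).$$
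By (1) and $\langle y_i-y_j\rangle\le\langle x-y_i\rangle\langle x-y_j\rangle$, we have $\sum_i|E^m_{ij}|\le C\sigma\Xi_j$ for $0\le m\le k$.

Set $U_{ip}=f_i(\widehat y_p)/F_i$ and $V_{pj}=F_j\operatorname{Re}(\widehat a_pg_j(\widehat y_p))$. Then $UV=I+E^0$. If $C\sigma\Xi_j<1$ for all $j$, this matrix is invertible, so $\widehat\mu$ has at least $n$ atoms.

Now suppose that $\widehat\mu$ has exactly $n$ atoms and that $\sigma\Xi_j\le cd_j^*$ for all $j$, with $c$ small. Choose Hermitian (Clifford) matrices $\gamma_m$ such that $\gamma(x)=\sum x_m\gamma_m$ satisfies $\gamma(x)^2=|x|^2I$. Fix $l$ and consider
$$\mathcal M(z)=(U\otimes I)\operatorname{diag}_p\big(\gamma(\widehat y_p-y_l)-z\big)(V\otimes I).$$
With $D_j=\gamma(y_j-y_l)-z$, its $(i,j)$ block is
$$(\delta_{ij}+E^0_{ij})D_j+\sum_{m\ge1}E^m_{ij}\gamma_m.$$

On the circle $|z|=d_l^*/2$ we have $\|D_j^{-1}\|\le2/d_j^*$. After right multiplication by $\operatorname{diag}(D_j^{-1})$, the error blocks in each column therefore have total norm below one. So the matrix stays invertible on the circle while all the $E^m$ are scaled to zero.

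The limiting determinant vanishes at $z=0$. By the argument principle, $\det\mathcal M$ has a zero inside the circle. Its zeros are among the numbers $\pm|\widehat y_p-y_l|$, so some $\widehat y_p$ lies in $B_{d_l/2}(y_l)$. ∎

The next lemma says that imposing random phase conditions costs about the square root of imposing zeros.

**Lemma A.2.** *Let $w_1<\dots<w_{2N}$ be real, and let $\theta_j$ be i.i.d. uniform. Put*
$$F(w)=\prod_j(w-w_j),\qquad\ell=w_{2N}-w_1,\qquad\Lambda(w)=1+\frac{\ell}{\min_j|w-w_j|}.$$
*Almost surely there are polynomials $p_c(w)=cw^N+\cdots$, real-linear in $c\in\mathbb C$, with $\operatorname{Re}(e^{i\theta_j}p_c(w_j))=0$ for all $j$. Away from the nodes they satisfy the following.*

*(a) For fixed $|c|=1$, real $w$ and $0<t<1$, $\ \mathbb E|p_c(w)|^t\le C_t\big(|F(w)|\Lambda(w)\big)^{t/2}$.*

*(b) With probability at least $1-1/N$, $\ |p_c(w)|\le3N^2|F(w)|^{1/2}\Lambda(w)^{3/2}$ for all $|c|=1$ and all complex $w$.*

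*Proof.* Let $A$ and $B$ be the nodes of odd and even index, and let $P_A,P_B$ be the monic polynomials with these zeros. By interlacing,
$$\frac{P_B}{P_A}=1-\sum_{a\in A}\frac{m_a}{w-a},\qquad\frac{P_A}{P_B}=1+\sum_{b\in B}\frac{m_b}{w-b},$$
where the weights are positive and each family has sum at most $\ell$. Thus $|P_A|^2\le|F|\Lambda$.

If $\deg p<N$, then $\sum_j|p(w_j)|^2/F'(w_j)=0$. The signs of $F'(w_j)$ alternate, so
$$\|p\|^2:=\sum_{a\in A}\frac{|p(a)|^2}{|F'(a)|}=\sum_{b\in B}\frac{|p(b)|^2}{|F'(b)|}.$$
Since $|F'(a)|=m_aP_A'(a)^2$, Lagrange interpolation on $A$ gives
$$|p(w)|^2\le K(w)\|p\|^2,\qquad K(w)=|P_A(w)|^2\sum_a\frac{m_a}{|w-a|^2}.$$
Hence $\ell K\le|F|\Lambda^3$. For real $w$,
$$K=P_A^2\Big(\frac{P_B}{P_A}\Big)'=F\sum_j\frac{(-1)^j}{w-w_j}.$$
The sum alternates with decreasing terms on each side of $w$, so $\ell K\le2|F|\Lambda$.

On polynomials of degree below $N$, let $D_A$ multiply the values on $A$ by $-e^{-2i\theta_a}$, and let $D_B$ multiply the values on $B$ by $-e^{2i\theta_b}$. Both are unitary, and so is $\mathcal V(p,q)=(D_Aq,D_Bp)$. For $|\zeta|=1$, the operator $\zeta\mathcal V$ has the same law as $\mathcal V$. Consequently $I-\mathcal V$ is almost surely invertible, and its inverse has norm at most $N^2$ with probability at least $1-1/N$.

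Seek $g=cP_A+p$ and $h=\bar cP_B+q$ with $e^{i\theta_j}g(w_j)+e^{-i\theta_j}h(w_j)=0$ for all $j$. Put $\Delta=P_A-P_B$, so that $\|\Delta\|^2=\sum m_a\le\ell$, and put $\xi=(c\Delta,-\bar c\Delta)$. The system is equivalent to
$$(p,q)=(I-\mathcal V)^{-1}\mathcal V\xi .$$
Exchanging $g$ and $h$ and conjugating their coefficients gives another solution. By uniqueness, $h=\bar g$ on $\mathbb R$. Take $p_c=g$. Part (b) follows.

For (a), replace $\mathcal V$ by $\zeta\mathcal V$ and average over $\zeta$. By the spectral theorem,
$$p(w)=\int\frac{\zeta\lambda}{1-\zeta\lambda}\,dm(\lambda)$$
for a complex measure on the unit circle with $\|m\|\le\sqrt{2\ell K(w)}$. The Kolmogorov–Smirnov theorem [19, Thm. 3.5] bounds the mean of the $t$-th power of the modulus of this Cauchy transform by $C_t\|m\|^t$. ∎

## Appendix B. Proofs of Results in Section III

Place the sources at $0$ and $z$, and write $m_j=|a_j|$.

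Replace them by $a_1+a_2$ at $\frac{m_2}{m_1+m_2}z$. The masses agree and the first moments differ by $O(r|\theta|)$. Taylor expansion gives a data error $O(r|\theta|+r^2)$.

Next replace them by atoms at $2z$ and $vz$, where $v=m_2/(2m_1+m_2)$. Choose the amplitudes to match the mass and first moment; they are bounded because $2-v\ge1$. The second moments differ by
$$r^2|2va_1-(1-v)a_2|=O(r^2|\theta|),$$
so the data error is $O(r^2|\theta|+r^3)$. Only one atom remains available for the two balls. Both constructions leave any other sources unchanged.

For the lower bounds, apply Lemma A.1. At the source $0$, use $f=(1-x\cdot z/r^2)\psi$. For $g$ use either $f/a_1$ or the appropriate real multiple of $ie^{-i\theta_2}\psi$. The other source is symmetric. This gives $\Xi_j\le C/(r(r+|\sin\theta|))$.

The failure probability is therefore comparable to
$$\int_0^{\sigma^{1/(e+1)}}\min(1,\sigma r^{-e})\,r^{k-1}dr,$$
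with $e=1$ for counting and $e=2$ for locating. These integrals give the table. ∎

A scene contains $\lfloor T\rfloor^k$ disjoint unit cubes. Each independently contains exactly two sources with a fixed positive probability. Hence, for every $k\ge1$ and $\rho>0$,
$$\mathbb P(\sigma_\bullet<\sigma)\ge1-e^{-c\bar n\varpi_\bullet(\sigma)}.\tag{2}$$

## Appendix C. Proofs of Results in Section IV

By (2), only the upper bound remains. We build the functions of Lemma A.1 for a source inserted at $0$. We may enlarge the other sources to a marked Poisson process $Z$ on all of $\mathbb R^k$. Assume $\rho\le1$. In this appendix, $C$ depends only on $k$.

### A. Removing All but a Few Sources

**Lemma C.1.** *For every $b\ge2$ and all sufficiently small $\rho$, there is a finite set $S\subset Z$ with the following properties.*

*(a) Every finite subset of $Z\setminus S$ lies in the zero set of a real function $h$ of bandwidth $1/2$ with $h(0)=1$ and $\|h\|_\infty\le C$.*

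*(b) $\mathbb P\big(|S|>p\text{ or }S\not\subset B_{p^3}(0)\big)\le C_b\,b^{-p}$ for all integers $p\ge1$.*

*Proof.* We may assume $(1+1/b)^{2^k}\le2$. Use dyadic cubes of side $2^t$, $t\ge t_0$, where $t_0=t_0(k)$ is large. Call a cube central if $0$ is one of its vertices.

A noncentral cube of level $t_0$ receives its own points. Each noncentral cube of level $t$ keeps up to $q_t=\lceil2^{t/2}\rceil$ of the points it receives and passes the rest to its parent. Let $S$ consist of the points passed to central cubes and the points in central cubes of level $t_0$.

The points kept at level $t$ split into at most $2^kq_t$ classes. Each class, together with $0$, is $2^t$-separated. For such a set and $\psi_t=\psi(2^{-3t/4}\,\cdot)$,
$$\sum_z|\psi_t(x-z)|\le1+C2^{-t}\quad\text{for all }x.$$
A Neumann series gives a combination of these translates that is $1$ at $0$, vanishes on the class, and is bounded by $1+C2^{-t}$. Multiply these functions over the classes and levels needed. Since $\sum q_t2^{-t}<\infty$ and $\sum_{t\ge t_0}2^kq_t2^{-3t/4}\le1/2$, we obtain (a).

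Let $X_t$ be the number of points passed on by a noncentral cube of level $t$. For small $\rho$, the count $X$ in a cube of level $t_0$ satisfies $\mathbb Eb^X\le2$. Use
$$b^{(x-q)_+}-1\le b^{-q}(b^x-1)$$
and the independence of the $2^k$ children. Induction gives $\mathbb Eb^{X_t}-1\le b^{-q_t}$.

At most $4^k$ cubes of each level contribute to $S$, and all contributing cubes are disjoint. Thus $\mathbb Eb^{|S|}\le C$. The probability of any contribution from a level at least $t>t_0$ is at most $Cb^{-q_t}$. These two bounds give (b). ∎

For a polynomial, let $\|P\|$ be the sum of the moduli of its coefficients. For an integer $p$, set
$$R=p^3,\qquad D=\lceil p^{1/(4k)}\rceil,\qquad J=\lceil p/\sqrt D\rceil,\qquad Z_p=R^{-1}(Z\cap B_R(0)).$$
Note that $p^J=e^{o(p)}$.

**Lemma C.2.** *Let $k\ge2$ and $s\ge1$. For $p\ge p_0(k,s)$ there is a random variable $H_p\ge1$ with $\mathbb EH_p^s\le C_s^p$ and the following property. For every subset of $Z_p$ of size at most $p$, some real polynomial $P$ vanishes at all but fewer than $J$ of its points and satisfies*
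$$P(0)=1,\qquad\deg P\le p,\qquad\|P\|\le H_p.$$

*Proof.* Real polynomials of degree at most $D$ form a space of dimension $M$, where $D^2/2\le M-1\le Cp^{1/4}$.

The Remez inequality of Brudnyi and Ganzburg [20] states that $\sup_V|P|\le(4k|V|/|E|)^D\sup_E|P|$ for a convex body $V$ and measurable $E\subset V$. Also $\|P\|\le C^D\sup_{B_1}|P|$. Hence $\{|P|\le v\|P\|\}$ has volume at most $Cv^{1/D}$ in the unit ball.

Let $u\le1$ be the largest number such that $\max_A|P|\ge u\|P\|$ for all these polynomials and all $J$-point sets $A\subset Z_p$. Take a $v$-net of the unit sphere of the polynomial space and count $J$-tuples. For $v\le1$ and large $p$,
$$\mathbb P(u<v)\le(3/v)^M\big(Cp^{3k}v^{1/D}\big)^J\le p^{CJ}v^{J/(2D)}.$$
Thus $\mathbb Eu^{-J/(4D)}\le p^{CJ}$. Put $H_p=(M/u)^{p/(M-1)}$. Since $sp/(M-1)\le J/(4D)$ for large $p$, the moment bound follows.

While at least $J$ points of the subset remain, choose $M$ of them maximizing the modulus of the interpolation determinant. Their Lagrange polynomials are bounded by $1$ on the remaining points, so they have norm at most $1/u$. They sum to $1$, so one has modulus at least $1/M$ at $0$. Normalize it to equal $1$ there, and discard the $M-1$ chosen points at which it vanishes. There are at most $p/(M-1)$ steps, and $P$ is the product of the resulting polynomials. ∎

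### B. Proof of Theorem IV.1

Let $q=1+1/(8k)$, and let $q'$ be its conjugate exponent. Apply Lemma C.2 with $s=4q'(k+1)$, taking $p_0\ge2$. Let $\mathsf p$ be the least $p\ge p_0$ with $|S|\le p$ and $S\subset B_{p^3}(0)$.

On $\{\mathsf p=p\}$, apply Lemma C.2 to $S/R$. We obtain $P$ and a remaining set $A\subset Z_p$ with $|A|<J$. Any further polynomial $\widetilde P$ of degree at most $p$ gives the function
$$(\widetilde PP\psi^{2p})(x/R)\,h(x)\,\psi(x/2).\tag{3}$$
It has bandwidth $\pi/2$, and its norm $\|\cdot\|_0$ is at most $C^pH_p\|\widetilde P\|$. We choose $\widetilde P$ to meet the remaining conditions. Put
$$K_p=C^pH_p\Big(2+\sum_{z\in Z}\langle z\rangle^{-k-1}\Big),$$
with $C$ large enough to absorb the factors $R$ and $C^{J}$ below. By Cauchy–Schwarz, the moment of $K_p$ of order $2q'(k+1)$ is at most $C^p$.

*Step 1: a neighbor within distance one.* Let the source at $0$ have amplitude $a$ and phase $\theta_*$. Let its nearest neighbor be $re_0$, with $|e_0|=1$, $r<1$ and phase $\theta_*+\theta$. By the Mecke formula we insert this neighbor too. Now $Z$ denotes the other sources, and the constructions above are applied to $Z$.

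Write $A=\{s_1e_1,\dots,s_le_l\}$ with unit vectors $e_i$ and $s_1\le\dots\le s_l$. Put $s_0=r/R$. The nearest-neighbor condition gives $s_0\le s_1$. Define
$$\Pi=\prod_{i\ge1}s_i,\qquad\vartheta_i=|\sin\angle(e_{i-1},e_i)|,\qquad w_i=\max(1,\vartheta_i/s_i).$$
Let $O$ and $E$ be the products of the $w_i$ over odd and even $i\ge1$, and let $\mathsf M=\max(O,E)$.

The affine function $L_i=1-e_i\cdot x/s_i$ vanishes at $s_ie_i$ and has norm at most $C/s_i$. The line through the points with indices $i-1$ and $i$ has distance at least $s_{i-1}\vartheta_i/2$ from $0$. So one affine function, equal to $1$ at $0$ and of norm at most $C/(s_{i-1}\vartheta_i)$, vanishes at both points. Treating these two points together therefore gains the factor $w_i$.

The two ways of pairing consecutive points give real polynomials $P_0,P_1$, equal to $1$ at $0$, with
$$\|P_0\|\le\frac{C^{l+1}}{s_0\Pi\mathsf M},\qquad\|P_1\|\le\frac{C^{l+1}}{\Pi E}.$$
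Both vanish on $A$, and $P_0$ also vanishes at $s_0e_0$.

We need a third polynomial that uses the phases $\theta_i$ on $A$. Identify $\mathbb C$ with $\mathbb R^2$, and define real matrix polynomials by
$$\mathbf G_0=I,\qquad\mathbf G_i=\mathbf G_{i-1}\mathbf O_i\operatorname{diag}(1,s_iL_i).$$
Choose the rotation $\mathbf O_i$ so that the first column $g$ of $\mathbf G_{i-1}\mathbf O_i$ satisfies $\operatorname{Re}(e^{i\theta_i}g(s_ie_i))=0$. Both columns of $\mathbf G_l$ then satisfy all $l$ conditions, and $\det\mathbf G_l(0)=\Pi$. One column has length at least $\Pi^{1/2}$ at $0$. Rescaling it gives $P_2$ with
$$|P_2(0)|=1,\qquad\|P_2\|\le C^{l+1}\Pi^{-1/2}.$$
Put $\chi=|\cos(\theta_*+\arg P_2(0))|$.

In (3), take $\widetilde P=P_0$ for $f$. For $g$, take the best of
$$\frac{P_0}{a},\qquad\frac{L_0P_2}{\operatorname{Re}(aP_2(0))},\qquad\frac{ie^{-i(\theta_*+\theta)}P_1}{|a|\sin\theta}.$$
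This gives
$$\Xi\le\min\Big\{\frac U{r^2},\frac V{r|\sin\theta|}\Big\},\tag{4}$$
where
$$U=K_p^2\min\Big\{\frac1{\Pi^2\mathsf M^2},\frac1{\Pi^{3/2}\mathsf M\chi}\Big\},\qquad V=\frac{K_p^2}{\Pi^2\mathsf ME}.$$
Both $U$ and $V$ are at least $1$. They are functions of $(Z,e_0,\theta_*)$ and do not depend on $(r,\theta)$.

*Step 2: a moment bound.* We claim that, for small $\rho$,
$$\mathbb E\big[VU^{(k-1)/2}\big]<\infty.\tag{5}$$
Use the first expression in $U$ to the power $(k-2)/2$ and the second to the power $1/2$. Since $\mathsf M^{k-1/2}E\ge OE$ and $w_i\ge(\vartheta_i/s_i)^{7/8}$,
$$VU^{(k-1)/2}\le K_p^{k+1}W(A),\qquad W(A)=\chi^{-1/2}\prod_{i=1}^ls_i^{-k+1/8}\vartheta_i^{-7/8}.$$

For $l$ independent uniform points in the unit ball, the directions are independent of the radii, the $\vartheta_i$ are independent, and $\theta_*$ is independent of $P_2$. We have $q(k-1/8)<k$, $7q/8<1$ and $q/2<1$. Therefore $\mathbb EW^q\le C^{l+1}$. Summing over subsets by the Mecke formula,
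$$\mathbb E\max_{A\subset Z_p,\ |A|<J}W(A)^q\le C\sum_{l<J}(Cp^{3k})^l\le C^p.$$

Hölder's inequality with exponents $q,2q',2q'$ now bounds the expectation in (5) by
$$\sum_pC^p\,\mathbb P(\mathsf p=p)^{1/(2q')}.$$
This $C$ does not depend on $b$. Choose $b>C^{2q'}$ and then $\rho_k$ from Lemma C.1. The series converges, which proves (5).

*Step 3: integration over the neighbor.* By (4), the event $\sigma\Xi>c$ requires $r^2\le C\sigma U$ and $|\sin\theta|\le C\sigma V/r$. This set has $r^{k-1}dr\,d\theta$-measure at most
$$C\sigma^{(k+1)/2}VU^{(k-1)/2}.$$

The event $\sigma\Xi>cr$ requires $r^3\le C\sigma U$ and $|\sin\theta|\le C\sigma V/r^2$. Within $r<1$, this set has measure at most
$$C\sigma^{(k+1)/3}VU^{(k-2)/3}\quad(k\ge3),\qquad C\sigma V\log(1/\sigma)\quad(k=2).$$
By (5), the expectations are $O(\varpi_{\rm num})$ and $O(\varpi_{\rm supp})$.

*Step 4: no neighbor within distance one.* Now $Z$ consists of all the other sources, and $s_i\ge1/R$. Take $\widetilde P=\prod_{i\ge1}L_i$ for $f$, and $g=f/a$. Then $\Xi\le C^pK_p^2$. The Hölder argument of Step 2, with $b$ enlarged if necessary, gives $\mathbb E\,\Xi^{(k+1)/2}<\infty$ on this event. This case contributes $O(\sigma^{(k+1)/2})$ to both tasks.

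Thus the expected number of sources that violate the relevant condition of Lemma A.1 is at most $C\bar n\varpi_\bullet(\sigma)$. The theorem follows. ∎

## Appendix D. Proofs of Results in Section V

Put $L=\log T$, so that $\log\bar n\sim L$. Constants may now depend on all fixed parameters.

### A. A Sharp Exponential Moment

Work on $\mathbb T=\mathbb R/T\mathbb Z$, where $|x|$ is the distance to $0$. Let $\mathcal P_v$ be the Poisson kernel of height $v$, and put
$$K_v(x)=\log\Big|2\sin\frac{\pi(x+iv)}T\Big|,\qquad\Delta_v=K_v-K_0.$$
We have $\int K_v=\pi v$ and $\mathcal P_v*K_{v'}=K_{v+v'}-\pi v/T$. For $1\le v\le T$,
$$0\le\Delta_v\le\tfrac12\log\Big(1+\frac{Cv^2}{|x|^2}\Big),\qquad\mathcal P_v\le\frac Cv,\qquad|K_v^{(m)}|\le\frac C{(v+|x|)^m}\quad(m=1,2).$$

Set $v_0=L^{0.9}$. Let $\mathcal G$ be the class of **nonnegative** functions
$$G=K_{v_0}*\eta-K_0+c,$$
where $\eta$ is a probability measure on $\mathbb T$ and $c\in\mathbb R$. Write $I_G=\int G$.

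**Lemma D.1.** *For $G\in\mathcal G$ and $0<s<1$,*
$$\int(e^{sG}-1)\le s\,\kappa(s)\,T\sinh(I_G/T).$$

*Proof.* Identify $\mathbb T$ with the unit circle, and let $\eta'=\mathcal P_{v_0}*\eta$. Then $G$ is the boundary real part of
$$\Phi(\xi)=c'+\int\log\frac{1-\xi\bar\tau}{1-\xi}\,d\eta'(\tau),\qquad|\xi|<1.$$
For $\tau\ne1$, the fraction maps the disk onto a half-plane whose boundary contains $0$. Hence $\operatorname{Im}\Phi$ lies in an open interval of length $\pi$. After adding an imaginary constant, $\Phi$ maps into the half-strip
$$\Sigma=\{u+iv:u>0,\ |v|<\pi/2\},$$
and $\operatorname{Re}\Phi(0)=I_G/T$.

The map $\sinh$ takes $\Sigma$ onto the right half-plane. The Poisson integral there defines a harmonic function $H$ on $\Sigma$ with boundary values $e^{su}-1$ and growth $O(e^{su})$. By the Phragmén–Lindelöf principle, $H\ge e^{su}-1$.

Apply the same principle to $H(u+i(2a-v))-H(u+iv)$ on $a<v<\pi/2$, where $0<a<\pi/4$. Its boundary values are nonnegative. Taking $v=2a$ and using symmetry gives $H(u+iv)\le H(u)$ throughout $\Sigma$. Finally,
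$$H(u)\le\frac{2\sinh u}\pi\int_1^\infty\frac{e^{s\operatorname{arcosh}\tau}-1}{\tau^2}\,d\tau=s\kappa(s)\sinh u.$$
Fatou's lemma and the mean value property give $T^{-1}\int(e^{sG}-1)\le H(\Phi(0))$. ∎

Let $Z$ be a Poisson process of intensity $\rho$ on $\mathbb T$. Let $\mathcal E$ be the event that $|Z|\ge2$ and that every arc of length $L^{1.01}$ contains at most $(\rho+L^{-0.001})L^{1.01}$ points. Chernoff's bound gives $\mathbb P(\mathcal E^c)\le CTe^{-cL^{1.008}}$.

On $\mathcal E$, if $\varphi\ge0$ is a nonincreasing function of $|x|$, summation over level sets gives
$$\sum_{z\in Z}\varphi(x-z)\le(\rho+o(1))\Big(\int\varphi+L^{1.01}\varphi(0)\Big).\tag{6}$$
For $b>0$, define
$$Y=\sup_{G\in\mathcal G}\Big(\sum_{z\in Z}G(z)-bI_G\Big),\qquad\Upsilon=\prod_{z\in Z}\max(1,|z|^{-1}).$$

**Lemma D.2.** *Let $0<s<1$ and $b>\rho\kappa(s)$. Assume either that $u=0$, or that $s\le3/4$ and $0<u<1-s$. Then*
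$$\mathbb E\big[e^{sY}\Upsilon^u\mathbf 1_{\mathcal E}\big]\le T^{o(1)}.$$

*Proof.* Put $v_1=L^{1.02}$ and $v_2=L^{1.1}$. For a deterministic function $V\le\Delta_{v_2}$, the Laplace functional of $Z$ gives
$$\log\mathbb E\big[\Upsilon^ue^{s\sum V(z)}\big]\le\rho\int(e^{sV}-1)+o(L).\tag{7}$$
Indeed, when $u>0$ the weight adds at most $C\int_0^1v_2^sx^{-s-u}dx=o(L)$. We will also use
$$G-\mathcal P_v*G=(K_{v_0}-K_{v_0+v})*\eta+\Delta_v\le\Delta_v.\tag{8}$$
By (6), $\sum_z(\mathcal P_v*G)(z)\le(\rho+o(1))I_G$ on $\mathcal E$ for $v=v_1,v_2$.

*Case 1: $I_G\ge L^{1.05}$.* By (8), simultaneously for all such $G$,
$$\sum G(z)-bI_G\le\sum\Delta_{v_1}(z)-cL^{1.05}.$$
Since $\int(e^{s\Delta_{v_1}}-1)\le Cv_1$, (7) shows that this case contributes $o(1)$.

*Case 2: $I_G<L^{1.05}$.* Let $\chi$ equal $1$ for $|x|\le L^{1.3}$, vanish for $|x|\ge2L^{1.3}$, and be linear in between. Put
$$\widetilde G=\mathcal P_{v_2}*G,\qquad V_G=\chi\,(G-\widetilde G).$$
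By (6), the sum of $\Delta_{v_2}(z)$ over $|z|\ge L^{1.3}$ is $O(L^{0.9})$. Thus, on $\mathcal E$,
$$\sum G(z)-bI_G\le\sum V_G(z)-(b-\rho-o(1))I_G+o(L).\tag{9}$$

We first estimate the right side for a single $G$. Since $v_2=o(L^{1.3})$,
$$\int V_G=\int G\,(\chi-\mathcal P_{v_2}*\chi)=o(1)I_G.$$
Let $\phi(x)=e^{sx}-1-sx$. From $-\widetilde G\le V_G\le G$ we get $\phi(V_G)\le\phi(G)+\widetilde G^2$. Also $\int\widetilde G^2\le CI_G^2/v_2=o(1)I_G$. Lemma D.1 now yields
$$\int(e^{sV_G}-1)\le s(\kappa(s)-1+o(1))I_G.$$
By (7) and $\rho\kappa(s)<b$, the $\Upsilon^u$-weighted exponential moment of $s$ times the right side of (9) is at most $e^{o(L)}$, uniformly in $G$.

It remains to take the supremum. With $v=v_2$, the part of (8) that depends on $\eta$ is bounded by $C\log L$ and has Lipschitz constant $CL^{-0.9}$. Record its values to precision $L^{-0.4}$ on a grid of spacing $L^{0.5}$ in the support of $\chi$. Record $\lfloor I_G\rfloor$ as well.

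There are $\exp(O(L^{0.8}\log L))=e^{o(L)}$ possible records. On $\mathcal E$ the support of $\chi$ contains $O(L^{1.3})$ points. So two functions with the same record give right sides of (9) that differ by $O(L^{0.9})$. Summing over one representative of each record finishes the proof. ∎

**Lemma D.3.** *Let $\rho<b<1$ and*
$$Q(x)=\prod_{z\in Z}\frac{\sin(\pi(z-x)/T)}{\sin(\pi z/T)},\qquad J=\Big\lceil\frac{bT-|Z|}2\Big\rceil.$$
*On $\mathcal E$, for large $T$, there is a real function $h$ of bandwidth $\pi J/T$ with $h(0)=1$ and*
$$|Q(x+iv_0)|\,h(x)^2\le T^{o(1)}e^Y\langle x\rangle^C\qquad(x\in\mathbb R).$$

*Proof.* Put $\varphi_x(t)=K_{v_0}(x-t)-K_{v_0}(t)$. Over positive measures $m$ of mass $2J$ on $\mathbb T$, minimize
$$\max_x\Big\{\log|Q(x+iv_0)|+\int\varphi_x\,dm\Big\}.$$
The kernel is continuous, so by the minimax theorem the value is
$$\max_\eta\Big\{\sum_z(K_{v_0}*\eta-K_0)(z)-2Jc_\eta\Big\},\qquad c_\eta=-\min(K_{v_0}*\eta-K_{v_0}).$$
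The function $G=K_{v_0}*\eta-K_0+c_\eta$ lies in $\mathcal G$. Moreover $c_\eta\ge0$ and $I_G=\pi v_0+c_\eta T$. Since $|Z|+2J\ge bT$, the value is at most $Y+\pi v_0$.

Choose quantiles $t_1,\dots,t_J$ so that the distribution functions of a minimizer and of $2\sum\delta_{t_j}$ differ by at most $2$. The total variation of $\varphi_x$ is at most $C\log(2+|x|)$. This replacement therefore changes the integral by at most $C\log(2+|x|)$. Take
$$h(x)=\operatorname{Re}\prod_{j=1}^J\frac{\sin(\pi(x+iv_0-t_j)/T)}{\sin(\pi(iv_0-t_j)/T)}.\qquad∎$$

### B. Proof of Theorem V.1: Resolvability

Let $\rho<2/3$. Fix $0<t<2s_\rho/3$, put $s=3t/2$, and choose $b$ with $\rho\kappa(s)<b<2/3$.

Insert a source of amplitude $a$, translate it to $0$, and reduce the other positions modulo $T$ to obtain $Z$. Work on $\mathcal E$. Let $z_1,z_2$ be the two points of $Z$ nearest to $0$, and put $r_i=\min(1,|z_i|)$. Write $\psi_\epsilon=\psi(\epsilon\,\cdot)$, with $\epsilon$ small and fixed.

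The function $f=Qh^2\psi_\epsilon$ has bandwidth $2\pi/3$. It equals $1$ at $0$ and vanishes at the other sources. Since $|Q(x)|\le|Q(x+iv_0)|$,
$$\|f\|_0\le T^{o(1)}e^Y.\tag{10}$$

To construct $g$, let $Z'=Z\setminus\{z_1\}$. If needed, add the point $T/2$ with an independent uniform phase, so that $|Z'|=2N\le|Z|$. Apply Lemma A.2 to the nodes $\cot(\pi z/T)$, $z\in Z'$, and put
$$\mathfrak g_c(x)=\sin^N(\pi x/T)\,p_c(\cot(\pi x/T)).$$
This function has bandwidth $\pi N/T$ and value $c$ at $0$. It changes at most by a sign under translation by $T$. So it satisfies the phase conditions at the sources represented in $Z'$.

Let $Q_1$ be the analogue of $Q$ for $Z'$, and put $S(x)=(T/\pi)|\sin(\pi x/T)|$. We have
$$\sin^{2N}(\pi x/T)\,F(\cot(\pi x/T))=Q_1(x).$$
The formula for a difference of cotangents gives
$$\Lambda(\cot(\pi x/T))\le1+\max_{z\in Z'}\frac{2S(x)S(z)}{S(z_2)S(x-z)}.$$
Now use $S(z)\le|x|+S(x-z)$ and $S(x+iv_0-z)\ge\max(1,S(x-z))$. These give
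$$|Q_1(x)|\,\Lambda\le\frac{C\langle x\rangle^2}{r_2}|Q_1(x+iv_0)|\le\frac{Cr_1\langle x\rangle^3}{r_2}|Q(x+iv_0)|.$$

Let $\mathbb E'$ denote expectation given the positions. Lemmas A.2(a) and D.3 imply, for $c=1$ and $c=i$,
$$\mathbb E'|\mathfrak g_c(x)h(x)|^t\le T^{o(1)}\langle x\rangle^C(e^Yr_1/r_2)^{t/2}.$$
For a Schwartz function $u$ of bandwidth $\pi$, we have $\|u\|_\infty\le\|u\|_{L^1}$, and hence $\|u\|_\infty^t\le\int|u|^t$. Apply this to $(x+i)^5\mathfrak g_ch\psi_\epsilon$ and use real linearity in $c$:
$$\mathbb E'\sup_{|c|=1}\|\mathfrak g_ch\psi_\epsilon\|_0^t\le T^{o(1)}(e^Yr_1/r_2)^{t/2}.\tag{11}$$

Choose $|c|=1$ so that the phase condition at $z_1$ also holds. This is one real linear condition, and $c$ is independent of $a$. Set
$$g=\frac{\mathfrak g_ch\psi_\epsilon}{\operatorname{Re}(ac)}.$$
It has bandwidth $\pi/3$ and satisfies the conditions of Lemma A.1. Averaging over the phase of $a$ bounds $|\operatorname{Re}(ac)|^{-t}$ by a constant, since $t<1$. Also $N_j\le CL^2$ on $\mathcal E$, and $d^*\ge r_1$. From (10) and (11),
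$$\mathbb E'\,\Xi^t\le T^{o(1)}e^{sY},$$
$$\mathbb E'(\Xi/d^*)^t\le T^{o(1)}e^{sY}(r_1r_2)^{-t/2}\le T^{o(1)}e^{sY}\Upsilon^{t/2}.$$

By Lemma D.2, the first quantity has expectation at most $T^{o(1)}$ on $\mathcal E$. The same holds for the second if also $t<1/2$.

Since $T\,\mathbb P(\mathcal E^c)\to0$, the Mecke formula and Markov's inequality give $\max_j\Xi_j\le T^{1/t+\delta}$ with probability tending to one, for every $\delta>0$. If $t<1/2$, the same bound holds for $\max_j\Xi_j/d_j^*$. Apply Lemma A.1 and let $t$ approach its upper limit. The two exponents are at most $\alpha(\rho)$ and $\max\{2,\alpha(\rho)\}$.

### C. Proof of Theorem V.1: Impossibility

By (2), the location exponent is at least $2$. Since $\sigma_{\rm supp}\le\sigma_{\rm num}$, it remains to show that the counting exponent is at least $\alpha(\rho)$. Fix $0<\rho'<\min(\rho,2/3)$ and put $s=s_{\rho'}$.

*Step 1: the density profile.* Let $\mathcal D=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$. The map $\zeta(z)=z/(1+\sqrt{1-z^2})$ takes $\mathcal D$ conformally onto the unit disk. For $-1<t<1$, put
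$$\mathfrak b(z,t)=\frac{\zeta(z)-\zeta(t)}{1-\zeta(t)\zeta(z)},\qquad\Gamma(z,t)=-\log|\mathfrak b(z,t)|.$$
For a density $v\ge0$ on $(-1,1)$, define
$$I=\int_{-1}^1\Big(v\log\frac v{\rho'}-v+\rho'\Big)dt,\qquad U(x)=\int_{-1}^1\Gamma(x,t)v(t)\,dt-\frac{2\pi}3\sqrt{1-x^2}.$$

Since $\Gamma(0,t)=\operatorname{arcosh}(1/|t|)$,
$$\rho'\int_{-1}^1(e^{s\Gamma(0,t)}-1)\,dt=\pi s\rho'\kappa(s)=\frac{2\pi s}3.$$
So the choice $v=\rho'e^{s\Gamma(0,\cdot)}$ gives $I=sU(0)>0$.

Fix a small $\delta>0$. By truncation and dominated convergence, choose instead a continuous $v$, compactly supported in $(-1,1)$, with $I>0$ and $U(0)/I\ge1/s-\delta$. The function $U$ is continuous and vanishes at $\pm1$. It therefore attains its maximum at an interior point $x_*$.

*Step 2: finding the profile in the scene.* Put $R=(1-3\delta)L/I$. Split the scene into independent Poisson processes of intensities $\rho'$ and $\rho-\rho'$.

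Consider a window of length $2R$, translated to $[-R,R]$, and divide it into $\lceil\sqrt R\rceil$ equal cells. Require the first process to have exactly $2\lfloor\frac12\int_{\mathcal C}v(x/R)\,dx\rfloor$ points in each cell $\mathcal C$. By Stirling's formula, this has probability $e^{-IR+o(R)}$. Conditionally, these points $x_1,\dots,x_{2N}$ are at least $R^{-2}$ from each other and from $Rx_*$ with probability $1-o(1)$. Require this as well.

Finally, require two points $y,y'$ of the second process in $[Rx_*,Rx_*+T^{-\delta}]$. The combined probability is $T^{-1+\delta+o(1)}$. There are $T^{1-o(1)}$ disjoint windows, so some window succeeds with probability tending to one. Select it using the positions only.

Define
$$B(z)=\prod_j\mathfrak b(z/R,x_j/R),\qquad\mathcal U(z)=-\log|B(z)|-\frac{2\pi}3\operatorname{Re}\sqrt{R^2-z^2}.$$
Let $D_j$ be the disk of radius $R^{-3}$ about $x_j$. At $z=y$ and on the circles $\partial D_j$, we have uniformly
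$$\mathcal U(z)=R\,U(\operatorname{Re}z/R)+o(R).\tag{12}$$
To see this, note that $\Gamma(z,t)+\log|z-t|$ is continuous on $\mathcal D\times(-1,1)$. Points within $\epsilon R$ of $z$ contribute $O(R\epsilon\log(1/\epsilon)+\sqrt R\log R)$. The remaining points form a uniformly convergent Riemann sum.

*Step 3: a meromorphic function with the right phases.* Let $a$ be the amplitude at $y$, and $a_j$ the amplitude at $x_j$. Apply Lemma A.2(b) with nodes $1/(x_j-y)$, phases $\pi/2-\arg a_j$, and $c=a/|a|$. Put
$$g(z)=(z-y)^Np_c\Big(\frac1{z-y}\Big),\qquad Q(z)=\prod_j\frac{z-x_j}{y-x_j}.$$
Then $g(y)=c$ and $g(x_j)\in a_j\mathbb R$. Outside the disks $D_j$, we have $\Lambda(1/(z-y))\le R^C$. Since $N\asymp R$, with probability tending to one $|g|\le R^C|Q|^{1/2}$ there.

The function $B(y)Q/B$ is analytic and zero-free on the simply connected domain $R\mathcal D$. It is positive on $(-R,R)$. Using the branch that is positive there, define
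$$\Psi(z)=\frac{g(z)}{(z-y)(z-y')Q(z)^2}\left(\frac{B(y)Q(z)}{B(z)}\right)^{3/2}e^{\pi\sqrt{R^2-y^2}-\pi\sqrt{R^2-z^2}}.$$
Outside the disks,
$$|\Psi(z)|\le\frac{R^C\exp\big(\frac32(\mathcal U(z)-\mathcal U(y))\big)}{|z-y|\,|z-y'|}.\tag{13}$$
Because $x_*$ maximizes $U$, (12) and (13) give $|\Psi|\le T^{o(1)}$ on every $\partial D_j$. The numbers
$$u_j=a_j^{-1}\lim_{z\to x_j}(z-x_j)^2\Psi(z)$$
are **real**, and $|u_j|\le T^{o(1)}$. Hence $\Theta(z)=\sum_ju_j/(z-x_j)$ is bounded by $T^{o(1)}$ outside the disks.

*Step 4: deleting the source at $y$.* Put
$$e=|a|(y-y'),\qquad\tau=\frac e{1-e\Theta(y)},\qquad\mathcal R=\frac{\tau\Psi}{1+\tau\Theta}.$$
The number $\tau$ is real, and $0<|\tau|\le T^{-\delta+o(1)}$. So $|\tau\Theta|<1/2$ outside the disks. The poles of $\mathcal R$ in $R\mathcal D$ are as follows.

- At $y$ there is a simple pole with residue $a$. At $y'$ there is at most a simple pole.
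- If $u_j\ne0$, there is a simple pole at $x_j$ with residue $a_j$. By the argument principle, $1+\tau\Theta$ has exactly one zero $\widehat x_j$ in $D_j$. This zero is real by conjugation symmetry, and it is at most a simple pole of $\mathcal R$.
- If $u_j=0$, the only possible pole in $D_j$ is a simple pole at $x_j$.

Let $\nu$ place at each pole its residue. In $\widehat\mu=\mu-\nu$, the source at $y$ has disappeared. Every other source has at most been moved along the real line or changed in amplitude. Thus $\widehat\mu$ has at most $n-1$ atoms.

For $|\omega|\le\pi$, integrate $\mathcal R(z)e^{i\omega z}$ around the part of $R\mathcal D$ inside a large circle. We have $\operatorname{Re}\sqrt{R^2-z^2}\ge|\operatorname{Im}z|$, and $|B|\to1$ at infinity. By (13), the integrand is $O(|z|^{-2})$, so the circular arcs contribute nothing in the limit. On both sides of the slits, $\mathcal U=0$. The residue theorem, (12) and (13) give
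$$\|\nu\|\le R^Ce^{-\frac32\mathcal U(y)}\le T^{-\frac32(1-3\delta)(1/s-\delta)+o(1)}.$$
Let $\delta\downarrow0$ and $\rho'\uparrow\min(\rho,2/3)$. The counting exponent is at least $\alpha(\rho)$, which completes the proof. ∎
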